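\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\res}{\upharpoonright}
\newcommand{\mdim}{\mathit{mdim}}
\newcommand{\Mdim}{\mathit{Mdim}}
\newcommand{\dimH}{\dim_{\mathrm{H}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Mutual Dimension, Couplings, and a\\ Point-to-Set Principle for Analytic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
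\maketitle

\begin{abstract}
The mutual dimensions $\mdim(S:T)$ and $\Mdim(S:T)$ of two binary sequences are defined from Kolmogorov complexity. Case and Lutz showed that they agree with Shannon mutual information for pairs that are random with respect to certain computable product measures. We show that every pair has a description in Shannon's terms. In particular, two sequences that are separately random with respect to computable probability measures are always jointly random with respect to a possibly noncomputable coupling of these measures. Their mutual dimensions are the least information densities that such a coupling can have along the pair.

We then prove a point-to-set principle for mutual dimension. If $E$ is a nonempty analytic set of pairs, then, relative to every sufficiently strong oracle, the supremum of each mutual dimension over $E$ is the supremum of the corresponding information densities of probability measures on $E$. This follows from our main theorem, which concerns any analytic condition on a tuple of sequences and the complexities of their prefixes that ignores $o(n)$ errors. Relative to every sufficiently strong oracle, some tuple satisfies such a condition if and only if the self-informations of some probability measure satisfy it almost everywhere. We also express the upper mutual dimension of an analytic set in terms of bipartite matchings.
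\end{abstract}

\section{Introduction}

Kolmogorov complexity measures the information in a single object. Many of its applications rest on theorems that translate statements about single objects into classical statements about sets and measures. For finite objects, Hammer, Romashchenko, Shen, and Vereshchagin \cite{HRSV} proved that Kolmogorov complexity and Shannon entropy obey the same linear inequalities. For infinite objects, the \emph{point-to-set principle} of J.~Lutz and N.~Lutz \cite{LL,LLM} says that the Hausdorff dimension of a set $P$ is
\begin{equation}\label{pts}
\dimH(P)=\min_A\ \sup_{S\in P}\ \mathit{dim}^A(S),
\end{equation}
where $\mathit{dim}^A(S)$ is the effective dimension \cite{Lutz,May} of $S$ relative to the oracle $A$. A similar formula gives packing dimension. These formulas have become working tools in geometric measure theory \cite{LM}.

Case and Lutz \cite{CL15} introduced the \emph{mutual dimensions} $\mdim$ and $\Mdim$, which measure the rate at which two infinite objects share information. These quantities satisfy data processing inequalities \cite{CL15,Case}. In \cite{CL18} they were connected to Shannon's theory through \emph{coupled randomness}. Suppose that a pair of sequences is random for a computable sequence of independent experiments whose joint distributions converge. Then both mutual dimensions of the pair equal the Shannon mutual information of the limiting distribution.

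This result suggests two questions. Is the mutual dimension of \emph{every} pair explained by a joint distribution? And does mutual dimension, like dimension in (\ref{pts}), compute a classical quantity attached to a \emph{set}? We answer the first question affirmatively, and we answer the second affirmatively for analytic sets, a class that includes all Borel sets. The classical quantity in both answers is the \emph{information density} of a joint distribution, which we review in section 2.

In section 3 we treat individual pairs. Case and Lutz observed that the components of a coupled random pair are random for the marginal measures. We prove a converse for computable marginals: any two separately random sequences are jointly random for some coupling. This coupling need not be computable, but the pair is random relative to an oracle that computes it. Both mutual dimensions are obtained by minimizing the information density over such couplings. The proof builds on the method by which Reimann and Slaman \cite{RS} and Reimann \cite{Rei} make a given sequence random, together with an argument of Miller and Yu \cite{MY} that was extended in \cite{HHSY}.

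In section 4 we turn to sets. Here there is an obstacle that does not arise for dimension. Mutual information is a difference of complexities, so an oracle can raise it as well as lower it, and the literal analogue of (\ref{pts}) is not even invariant under isometries (Example \ref{naive}). We show that the supremum of each mutual dimension over an analytic set nevertheless \emph{stabilizes} as the oracle grows, and we identify its final value. This is a case of our main theorem, Theorem \ref{transfer}, which is not specific to mutual dimension. It says that, relative to all sufficiently strong oracles, points and probability measures realize the same analytic conditions on information, provided that these conditions ignore $o(n)$ errors.

For the Hausdorff and packing dimensions of analytic sets, such a correspondence between points and measures follows from the point-to-set principle and classical duality theorems \cite{Cut}. Those cases involve only lower bounds on complexity. Mutual dimension requires upper and lower bounds together, at all scales, and we know of no earlier principle that covers it. Our proof uses a game. Replacing an object by the set of objects that obey the same complexity bounds is an idea from \cite{HRSV}. Trees with prescribed branching are used in \cite{GM}, and unfolded games for Hausdorff dimension are used in \cite{CFJ}. The new ingredient is a rule that makes one player announce the upper bounds a long but finite time in advance. The ordinal ranks of the resulting game are monotone in these announcements, and this lets us use them for compression.

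In section 5 we study the resulting mutual dimensions of analytic sets. We prove a min-max formula for the upper one in terms of matchings. We compute the lower one for product sets, and we show that the natural covering formula for it fails in general.

\section{Mutual Dimension and Information Density}

This section fixes a notation in which the algorithmic and the classical quantities can be compared. Background may be found in \cite{DH,LV,Kec}.

We work in the Cantor space $\C=\{0,1\}^\infty$, with uniform probability measure $\mu$. Logarithms are base 2, and $O(\log n)$ means $O(\log(n+2))$. For $d\geq1$, a \emph{word} of length $n$ is a $d$-tuple of strings of length $n$. If $X\in\C^d$, then $X\res n$ is its prefix of length $n$, and $w\sqsubseteq X$ means that $w$ is a prefix of $X$. Let $\J$ be the set of nonempty subsets of $\{1,\ldots,d\}$. For $J\in\J$, we write $X_J$ and $w_J$ for the subtuples indexed by $J$.

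If $\nu$ is a Borel probability measure on $\C^d$, then $\nu(w)$ is the measure of the set of extensions of $w$, and $\nu_J$ is the marginal of $\nu$ on the coordinates in $J$. When $d=2$ we write the marginals as $\nu_1$ and $\nu_2$ and call $\nu$ a \emph{coupling} of them. An oracle \emph{computes} $\nu$ if it computes the real-valued function $w\mapsto\nu(w)$.

We write $K^B$ for prefix Kolmogorov complexity relative to $B$, omitting $B$ when it is empty. We use the following standard facts.
\begin{enumerate}
\item (Kraft inequality) For each $y$, $\sum_x2^{-K^B(x|y)}\leq1$. Hence at most $2^t$ objects $x$ satisfy $K^B(x\,|\,y)\leq t$.
\item (Coding theorem) If $f\geq0$ is lower semicomputable relative to $B$ and $\sum_{|w|=n}f(w)\leq1$ for all $n$, then $K^B(w)\leq-\log f(w)+O(\log|w|)$.
\item (Symmetry of information) $K^B(x,y)=K^B(x)+K^B(y\,|\,x)+O(\log(|x|+|y|))$.
\item (Levin--Schnorr theorem) If $B$ computes $\nu$, then $X$ is Martin-L\"of random with respect to $\nu$ relative to $B$ if and only if $K^B(w)\geq-\log\nu(w)-O(1)$ for all $w\sqsubseteq X$.
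\end{enumerate}

\begin{definition}[Reimann and Slaman \cite{RS}]
A point $X\in\C^d$ is \emph{random with respect to} $\nu$ if it is Martin-L\"of random with respect to $\nu$ relative to some oracle that computes $\nu$.
\end{definition}

This is the usual notion when $\nu$ is computable. In general it is equivalent to randomness for uniform tests \cite{DM}, and it implies the martingale condition used in \cite{CL18}. When no measure is named, the measure is $\mu$.

\begin{definition}[Case and Lutz \cite{CL18}]
Let $I^B(u:v)=K^B(v)-K^B(v\,|\,u)$. The \emph{lower} and \emph{upper mutual dimensions} of $S,T\in\C$ relative to $B$ are
\[
\mdim^B(S:T)=\liminf_{n\to\infty}\frac{I^B(S\res n:T\res n)}{n},\qquad
\Mdim^B(S:T)=\limsup_{n\to\infty}\frac{I^B(S\res n:T\res n)}{n}.
\]
\end{definition}

For strings $u$ and $v$ of length $n$, symmetry of information gives
\begin{equation}\label{sym}
I^B(u:v)=K^B(u)+K^B(v)-K^B(u,v)+O(\log n).
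\end{equation}
In particular $I^B(u:v)\leq\min\{K^B(u),K^B(v)\}+O(\log n)$. Recall also that $\mathit{dim}^B(S)=\liminf_nK^B(S\res n)/n$.

\begin{definition}[see \cite{Han}]
Let $\nu$ be a probability measure on $\C^2$, and let
\[
\iota_\nu(u:v)=\log\frac{\nu(u,v)}{\nu_1(u)\nu_2(v)}.
\]
The \emph{lower} and \emph{upper information densities} of $\nu$ at a point $(S,T)$ of its support are
\[
\underline{\iota}_\nu(S:T)=\liminf_{n\to\infty}\frac{\iota_\nu(S\res n:T\res n)}{n},\qquad
\overline{\iota}_\nu(S:T)=\limsup_{n\to\infty}\frac{\iota_\nu(S\res n:T\res n)}{n}.
\]
\end{definition}

\begin{definition}
A \emph{profile} is a function $p:\J\times\N\to[0,\infty)$. The profiles form a Polish space $\mathcal P$ under the product topology. We write $p\sim q$ if $p(J,n)=q(J,n)+o(n)$ for each $J$. The \emph{complexity profile} of $X\in\C^d$ relative to $B$, and the \emph{self-information profile} of a point $X$ in the support of $\nu$, are
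\[
K^B[X](J,n)=K^B(X_J\res n),\qquad \ell_\nu[X](J,n)=-\log\nu_J(X_J\res n).
\]
\end{definition}

By (\ref{sym}), the mutual dimensions are obtained from $K^B[S,T]$ by the same formulas that give the information densities from $\ell_\nu[S,T]$. The passage from measures to points is well known.

\begin{lemma}\label{easy}
If $B$ computes $\nu$ and $X$ is Martin-L\"of random with respect to $\nu$ relative to $B$, then each $X_J$ is Martin-L\"of random with respect to $\nu_J$ relative to $B$, and
\[
K^B[X](J,n)=\ell_\nu[X](J,n)+O(\log n).
\]
In particular, $K^B[X]\sim\ell_\nu[X]$ for $\nu$-almost every $X$.
\end{lemma}

\begin{proof}
The preimage of a $\nu_J$-test under the projection is a $\nu$-test. This gives the first assertion. The estimate follows from the coding theorem and the Levin--Schnorr theorem.
\end{proof}

The next two sections go in the other direction, from points to measures.

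\section{Mutual Dimension and Optimal Couplings}

In this section $d=2$. Given a pair of sequences, we look for a measure that makes the pair random and reproduces its complexities. We need two known theorems.

\begin{theorem}\label{known}\leavevmode
\begin{enumerate}
\item \textup{(Ku\v{c}era \cite{Kuc}, G\'acs \cite{Gacs})} Every sequence is Turing reducible to a random sequence.
\item \textup{(\cite{DHMN,RS})} If $Y$ is random, then every nonempty $\Pi^0_1$ subset of $\C$ has a member relative to which $Y$ is random.
\end{enumerate}
\end{theorem}

Regard an oracle as a list of binary expansions of reals in $[0,1]$, one for each word. A class of probability measures is \emph{effectively closed} if the oracles that list the values of its members form a $\Pi^0_1$ class. The class of all probability measures is effectively closed. It remains so if we prescribe computable marginals or impose a lower semicomputable lower bound on the values $\nu(w)$, because a violation of any of these conditions is detected in finite time.

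Our Turing functionals output words one symbol at a time, and the output may be finite. For such a functional $\Phi$, let
\[
\sigma_\Phi(w)=\mu\{Y\mid w\sqsubseteq\Phi^Y\}.
\]
This function is lower semicomputable.

\begin{lemma}\label{push}
Let $Y$ be random, let $\Phi^Y=X\in\C^2$, and let $c\geq1$. Let $\mathcal M$ be a nonempty, effectively closed class of probability measures $\nu$, each satisfying $c\nu\geq\sigma_\Phi$. Then there is a $\nu\in\mathcal M$ such that $X$ is random with respect to $\nu$ and, for each $J\in\J$,
\begin{equation}\label{faithful}
\ell_\nu[X](J,n)=K[X](J,n)+O(\log n).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{known}, $Y$ is random relative to an oracle $A$ that computes some $\nu\in\mathcal M$. Fix $J$. Let $V_{u,s}$ be the clopen set of oracles on which, by stage $s$, the $J$-part of the output of $\Phi$ extends $u$. Put $\sigma_J(u)=\sup_s\mu(V_{u,s})$. Then $\sigma_J(u)$ is the sum of $\sigma_\Phi(w)$ over the words $w$ with $w_J=u$, so $\sigma_J\leq c\nu_J$.

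Following \cite{MY,HHSY}, define
\[
U_t=\bigcup\big\{V_{u,s}\ \big|\ \mu(V_{u,s})<2^{-t-K^A(u)}\big\}.
\]
These sets are uniformly $\Sigma^0_1$ relative to $A$. For fixed $u$ the sets $V_{u,s}$ increase with $s$, so they contribute measure at most $2^{-t-K^A(u)}$ to $U_t$. Hence $\mu(U_t)\leq2^{-t}$, and $Y\notin U_t$ for some $t$. If $u\sqsubseteq X_J$, then $Y\in V_{u,s}$ for some $s$, whence $\sigma_J(u)\geq2^{-t-K^A(u)}$.

Combining this with the coding theorem, we have for $u=X_J\res n$ that
\[
-\log\nu_J(u)\leq-\log\sigma_J(u)+O(1)\leq K^A(u)+O(1)\leq-\log\nu_J(u)+O(\log n)
\]
and
\[
K^A(u)\leq K(u)+O(1)\leq-\log\sigma_J(u)+O(\log n).
\]
The four quantities here therefore agree to within $O(\log n)$, which proves (\ref{faithful}). The first two inequalities, for $J=\{1,2\}$, show that $X$ is random with respect to $\nu$.
\end{proof}

\begin{theorem}\label{allpairs}
Every pair $(S,T)\in\C^2$ is random with respect to a probability measure $\nu$ such that
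\[
I(S\res n:T\res n)=\iota_\nu(S\res n:T\res n)+O(\log n).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{known}, $(S,T)=\Phi^Y$ for some $\Phi$ and some random $Y$. Apply Lemma \ref{push} to the class of probability measures $\nu\geq\sigma_\Phi$, and use (\ref{sym}). This class is nonempty, since it contains the distribution of the output of $\Phi$ with finite outputs padded by zeros.
\end{proof}

To prescribe the marginals of $\nu$, we need to complete a partial joint distribution to a coupling.

\begin{lemma}\label{complete}
Let $\nu_1$ and $\nu_2$ be probability measures on $\C$. Let $\tau$ be a nonnegative function on words such that, for all strings $u,v$ of equal length,
\[
\tau(u,v)\geq\sum_{a,b\in\{0,1\}}\tau(ua,vb),\qquad
\sum_{|v'|=|u|}\tau(u,v')\leq\nu_1(u),\qquad
\sum_{|u'|=|v|}\tau(u',v)\leq\nu_2(v).
\]
Then some coupling $\nu$ of $\nu_1$ and $\nu_2$ satisfies $\nu\geq\tau$.
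\end{lemma}

\begin{proof}
Raising the value of $\tau$ at the empty word to 1 preserves the hypothesis, so assume that this value is 1. The set of couplings is compact, so it suffices, for each $N$, to dominate $\tau$ on the words of length at most $N$.

We construct finite Borel measures $0=\rho_{N+1}\leq\rho_N\leq\cdots\leq\rho_0$ on $\C^2$. Their marginals will be at most $\nu_1$ and $\nu_2$, and we will have $\rho_n(w)=\tau(w)$ whenever $|w|=n\leq N$. Given $\rho_{n+1}$, let $\eta_i$ be $\nu_i$ minus the $i$th marginal of $\rho_{n+1}$. For $|u|=|v|=n$, let $g(u,v)=\tau(u,v)-\rho_{n+1}(u,v)$. The hypothesis gives
\[
g(u,v)\geq0,\qquad\sum_vg(u,v)\leq\eta_1(u),\qquad\sum_ug(u,v)\leq\eta_2(v).
\]
Write $\eta_i^u$ for the normalized restriction of $\eta_i$ to the extensions of $u$, and put
\[
\rho_n=\rho_{n+1}+\sum_{g(u,v)>0}g(u,v)\,(\eta_1^u\times\eta_2^v).
\]
The added measure has marginals at most $\eta_1$ and $\eta_2$, so $\rho_n$ is as required. Finally, $\rho_0$ has total mass 1, so its marginals equal $\nu_1$ and $\nu_2$.
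\end{proof}

\begin{theorem}[Coupling Theorem]\label{coupling}
Let $\nu_1$ and $\nu_2$ be computable probability measures on $\C$. For $R_1,R_2\in\C$, the following are equivalent.
\begin{enumerate}
\item $R_1$ is random with respect to $\nu_1$, and $R_2$ is random with respect to $\nu_2$.
\item $(R_1,R_2)$ is random with respect to some coupling of $\nu_1$ and $\nu_2$.
\item $(R_1,R_2)$ is random with respect to a coupling $\nu$ of $\nu_1$ and $\nu_2$ such that
\[
I(R_1\res n:R_2\res n)=\iota_\nu(R_1\res n:R_2\res n)+O(\log n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Condition 3 implies 2 trivially, and 2 implies 1 by Lemma \ref{easy}. Assume 1, and choose a functional $\Psi$ and a random $Y$ with $\Psi^Y=(R_1,R_2)$.

Let $V^i_{u,s}$ be the clopen set of oracles on which, by stage $s$, the $i$th component of the output of $\Psi$ extends $u$. Put $\psi_i(u)=\sup_s\mu(V^i_{u,s})$. The values of $\psi_i$ on a prefix-free set sum to at most 1, so the sets
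\[
\{S\mid(\exists n)\ \psi_i(S\res n)>2^t\nu_i(S\res n)\},\qquad t\in\N,
\]
form a Martin-L\"of $\nu_i$-test. Hence there is an integer $c\geq1$ such that $\psi_i(u)<c\nu_i(u)$ for $i=1,2$ and all $u\sqsubseteq R_i$.

Define a functional $\Phi$ that simulates $\Psi$ as follows. When the output of $\Psi$ grows to $(u_1,u_2)$ at stage $s$, the simulation pauses until both inequalities
\[
\mu(V^i_{u_i,s})<c\nu_i(u_i),\qquad i=1,2,
\]
have been verified. Only then does $\Phi$ copy the new symbol and continue. By the choice of $c$, we still have $\Phi^Y=(R_1,R_2)$.

For nonempty $u$, every oracle on which the $i$th component of the output of $\Phi$ extends $u$ lies in some $V^i_{u,s}$ of measure less than $c\nu_i(u)$. These sets are nested, so their union has measure at most $c\nu_i(u)$. Thus $\tau=\sigma_\Phi/c$ satisfies the hypothesis of Lemma \ref{complete}. The effectively closed class of couplings $\nu$ with $c\nu\geq\sigma_\Phi$ is therefore nonempty. Lemma \ref{push} and (\ref{sym}) now give condition 3.
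\end{proof}

\begin{corollary}\label{minimum}
If $R_1$ and $R_2$ are random with respect to computable probability measures $\nu_1$ and $\nu_2$, then
\[
\mdim(R_1:R_2)=\min_\nu\underline{\iota}_\nu(R_1:R_2),\qquad
\Mdim(R_1:R_2)=\min_\nu\overline{\iota}_\nu(R_1:R_2),
\]
where $\nu$ ranges over the couplings of $\nu_1$ and $\nu_2$ for which $(R_1,R_2)$ is random. A single coupling attains both minima.
\end{corollary}

\begin{proof}
Let $\nu$ be any such coupling, and let $(u,v)=(R_1,R_2)\res n$. The Levin--Schnorr theorem gives $-\log\nu(u,v)\leq K(u,v)+O(1)$. Lemma \ref{easy} gives $K(u)=-\log\nu_1(u)+O(\log n)$, and likewise for $v$. Hence $\iota_\nu(u:v)\geq I(u:v)-O(\log n)$. Theorem \ref{coupling} provides a coupling that attains this bound.
\end{proof}

Case and Lutz \cite{CL18} showed that two random sequences with $\Mdim(R_1:R_2)=0$ need not be independently random. Corollary \ref{minimum} says what this condition does mean: the pair is random for a coupling that differs from the independent one by a factor $2^{o(n)}$ along the pair.

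\begin{example}
Computable couplings do not suffice in Theorem \ref{coupling}. For a computable measure, one can effectively find inside every cylinder a subcylinder of arbitrarily small measure, so the random sequences form a meager set. Hence some $Z\in\C$ is random for no computable measure. Let $R_1$ be random relative to $Z$, and let $R_2=R_1+Z$, with addition performed bitwise modulo 2. Both sequences are random. If the pair were random for a computable coupling, then $Z=R_1+R_2$ would be random for the image of this coupling under addition, which is computable.
\end{example}

\section{A Point-to-Set Principle for Mutual Dimension}

Theorem \ref{allpairs} does not suffice for a point-to-set principle, because a Borel set may contain a $\nu$-random point and still be $\nu$-null. We now construct measures that are concentrated on a given set. Throughout this section $d\geq1$ is fixed.

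\begin{definition}
A set $F\subseteq\C^d\times\mathcal P$ is \emph{asymptotic} if $(X,p)\in F$ and $p\sim q$ imply that $(X,q)\in F$.
\end{definition}

Fix an analytic, asymptotic set $F$. We describe a game in which one player tries to build a measure whose profiles satisfy $F$. It is played on the following computable, finitely branching tree.

\begin{definition}
A \emph{letter} of index $i\geq1$ is a quadruple $(x_i,k_i,z_i,e_i)$, where
\begin{itemize}
\item $x_i$ is a word of length $2i-1$;
\item $k_i$ is a function from $\J$ to $\{0,\ldots,di^2\}$;
\item $z_i\in\{0,1\}$;
\item $e_i\in\{0,\ldots,d(2i-1)\}$.
\end{itemize}
A \emph{node} $w$ of \emph{depth} $i$ is a sequence of letters of indices $1,\ldots,i$. We write
\[
x(w)=x_1\cdots x_i,\qquad k_w=k_i,\qquad e(w)=e_1+\cdots+e_i,
\]
and we call $e_i$ the \emph{exponent} of $w$. A \emph{path} is an infinite sequence of letters of indices $1,2,\ldots$.
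\end{definition}

The word $x(w)$ has length $i^2$, and $e(w)\leq di^2$. A path determines a point $X=x_1x_2\cdots$, a sequence $k=(k_i)$, and a sequence $z=(z_i)$. The sequence $k$ determines the profile $\bar k$ given by $\bar k(J,0)=0$ and
\[
\bar k(J,n)=k_i(J)\quad\text{for }(i-1)^2<n\leq i^2.
\]
Informally, $\bar k$ is a claimed profile, $z$ is a witness that $(X,\bar k)\in F$, and $e_i$ is the number of random bits spent on the $i$th letter.

\begin{observation}\label{marks}
There is a set of nodes, called \emph{marked} nodes, with the following properties.
\begin{enumerate}
\item If a path has infinitely many marked nodes, then $(X,\bar k)\in F$.
\item If $(X,\bar k)\in F$, then there is a $z$ such that every path with components $X$, $k$, and $z$ has infinitely many marked nodes.
\end{enumerate}
\end{observation}

\begin{proof}
The set of pairs $(X,k)$ with $(X,\bar k)\in F$ is analytic, so it is the projection of a $G_\delta$ set of triples $(X,k,z)$ with $z\in\C$ \cite[\S14]{Kec}. The paths whose triples lie in this set form a $G_\delta$ set $G$. Write $G=\bigcap_jU_j$, where the $U_j$ are open and decreasing and $U_0$ contains all paths. For a node $w$ of depth $i$, let $g(w)$ be the largest $j\leq i$ such that all paths through $w$ lie in $U_j$. Mark $w$ if $g(w)$ exceeds the value of $g$ at the parent of $w$. Along any path $g$ is nondecreasing, and it is unbounded exactly when the path is in $G$.
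\end{proof}

Let $\delta_i=\lceil i^{3/2}\rceil$. Note that $i\log i=o(\delta_i)$ and $\delta_i=o(i^2)$.

\begin{definition}
A set $\Gamma$ of nodes of depth $i\geq1$ is \emph{thin} if the following hold for all $J\in\J$ and $a,e\in\N$.
\begin{enumerate}
\item[(T1)] The nodes $w\in\Gamma$ with $k_w(J)=a$ have at most $2^{a+\delta_i}$ distinct values of $x(w)_J$.
\item[(T2)] For each $u$, at most $2^{e-a+\delta_i}$ nodes $w\in\Gamma$ satisfy $x(w)_J=u$, $k_w(J)=a$, and $e(w)=e$.
\end{enumerate}
A \emph{bundle} at a node $w$ is a set that, for some $e\geq0$, consists of exactly $2^e$ children of $w$, each with exponent $e$.
\end{definition}

Thinness is decidable, and subsets of thin sets are thin. Fix a computable, strictly increasing function $h$ such that $h(i)$ is at least $i+1$ and at least the number of nodes of depth $i$.

\begin{definition}
A \emph{position} of depth $i$ is a tuple $\xi=(w,\Gamma_1,\ldots,\Gamma_{h(i)})$, where $w$ is a node of depth $i$ and each $\Gamma_j$ is a thin set of nodes of depth $j$. The position is \emph{marked} if $w$ is marked. A round of the game from $\xi$ has two steps.
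\begin{enumerate}
\item \emph{Builder} names a bundle $D\subseteq\Gamma_{i+1}$ at $w$ and announces a thin set $\Gamma_j$ of nodes of depth $j$ for each $j$ with $h(i)<j\leq h(i+1)$.
\item \emph{Chooser} selects $v\in D$. The \emph{outcome} is the position $(v,\Gamma_1,\ldots,\Gamma_{h(i+1)})$.
\end{enumerate}
Builder wins a play if he can always move and infinitely many of its positions are marked.
\end{definition}

There are only finitely many positions of each depth, and they can be listed effectively. Because announcements are made so early, they depend on very little of Chooser's play. This is what the first of our two lemmas uses.

\begin{lemma}\label{win}
If Builder has a winning strategy from some position, then there is a probability measure $\nu$ on $\C^d$ such that $(X,\ell_\nu[X])\in F$ for $\nu$-almost every $X$.
\end{lemma}

\begin{proof}
Let the position have node $w^*$ and depth $i_0$. Let Builder follow his strategy while Chooser selects uniformly at random from each bundle. This produces a random path, with components $X$ and $k$. Let $\nu$ be the distribution of $X$. By Observation \ref{marks} we always have $(X,\bar k)\in F$. Since $F$ is asymptotic, it suffices to prove that $\ell_\nu[X]\sim\bar k$ almost surely.

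Let $j>h(i_0)$, and choose $i\geq i_0$ with $h(i)<j\leq h(i+1)$. The set $\Gamma_j$ is announced in the round that begins at depth $i$, and the play up to that time is determined by its node of depth $i$. So there are at most $h(i)<j$ possibilities for $\Gamma_j$. It follows that \emph{the reachable nodes of depth $j$ are covered by $j$ thin sets}. Also, each reachable node $w$ of depth $j$ has probability $2^{e(w^*)-e(w)}$.

Fix $J$. Write $U=X_J\res j^2$, and let
\[
q(u,a)=\Pr[U=u\text{ and }k_j(J)=a].
\]
Each of $k_w(J)$ and $e(w)$ takes at most $N_j=dj^2+1$ values at depth $j$. Summing (T2) over the $j$ thin sets and the values of $e$ gives
\begin{equation}\label{atom}
q(u,a)\leq jN_j\,2^{e(w^*)}\,2^{-a+\delta_j}.
\end{equation}
We also have the three estimates
\begin{align*}
\Pr\big[q(U,k_j(J))<2^{-\delta_j}\nu_J(U)\big]&\leq N_j2^{-\delta_j},\\
\Pr\big[\nu_J(U)<2^{-k_j(J)-2\delta_j}\big]&\leq jN_j2^{-\delta_j},\\
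\Pr\big[\nu_J(U)<2^{-d(2j-1)-\delta_j}\,\nu_J(X_J\res(j-1)^2)\big]&\leq2^{-\delta_j}.
\end{align*}
The first follows by summing over all pairs $(u,a)$. For the second, (T1) shows that each $a$ occurs with at most $j2^{a+\delta_j}$ values of $u$. The third holds because each value of $X_J\res(j-1)^2$ has at most $2^{d(2j-1)}$ extensions of length $j^2$.

These bounds are summable in $j$. By the Borel--Cantelli lemma, almost surely all three events fail for all large $j$. The failure of the first two, together with (\ref{atom}), gives
\[
\ell_\nu[X](J,j^2)=k_j(J)+O(\delta_j).
\]
The failure of the third shows that the nondecreasing function $n\mapsto\ell_\nu[X](J,n)$ grows by only $O(\delta_j)$ between $(j-1)^2$ and $j^2$. Since $\delta_j=o(j^2)$, we conclude that $\ell_\nu[X]\sim\bar k$.
\end{proof}

The second lemma shows that, if Builder cannot win, then one oracle excludes all points, and so does every stronger oracle.

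\begin{lemma}\label{lose}
If Builder has no winning strategy from any position, then there is an oracle $A$ such that $(X,K^B[X])\notin F$ for all $B\geq_{\mathrm T}A$ and all $X\in\C^d$.
\end{lemma}

\begin{proof}
\emph{Step 1: Ranks.} We use the standard ordinal analysis of a game with a recurrence condition. For a set $W$ of positions, let $\Reach(W)$ be the least set $R$ of positions with the following closure property: if Builder has a move at $\xi$ each of whose outcomes is either in $R$ or a marked member of $W$, then $\xi\in R$. Each move has finitely many outcomes, so $\Reach(W)$ is generated in $\omega$ stages. From any of its members, Builder can force the play to a marked member of $W$ in a finite, positive number of rounds.

Let $W_0$ be the set of all positions, let $W_{\alpha+1}=\Reach(W_\alpha)$, and take intersections at limit ordinals. Since $\Reach$ is monotone, these sets decrease to a set $W_\infty=\Reach(W_\infty)$. Builder wins from every member of $W_\infty$, so $W_\infty=\emptyset$. Each position $\xi$ thus lies in $W_\alpha\setminus W_{\alpha+1}$ for a unique ordinal $\alpha=\rank(\xi)$.

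Write $\xi\leq\xi'$ if the two positions have the same node and each thin set of $\xi$ is contained in the corresponding thin set of $\xi'$. A legal move at $\xi$ is then legal at $\xi'$, and corresponding outcomes are again related by $\leq$. By induction on the stages, $\Reach(W)$ is upward closed whenever $W$ is. Hence every $W_\alpha$ is upward closed, that is,
\begin{equation}\label{mono}
\xi\leq\xi'\implies\rank(\xi)\leq\rank(\xi').
\end{equation}

Let $A$ encode the set of marked nodes and the relation $\rank(\xi)\leq\rank(\xi')$ on positions. Suppose, for a contradiction, that $B\geq_{\mathrm T}A$ and $(X,K^B[X])\in F$.

\medskip
\emph{Step 2: The path of $X$.} For $i\geq1$, let $M_i$ be the set of nodes $w$ of depth $i$ such that, for all $J\in\J$,
\begin{equation}\label{M}
K^B(x(w)_J)\leq k_w(J)+\delta_i\quad\text{and}\quad
K^B(w\,|\,x(w)_J)\leq e(w)-k_w(J)+\delta_i.
\end{equation}
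The sets $M_i$ are thin by the Kraft inequality, and they are uniformly computably enumerable relative to $B$.

Cut $X$ into words $x_i$ of lengths $2i-1$, and let
\[
k_i(J)=\min\{K^B(X_J\res i^2),\,di^2\}.
\]
Changing the length of a prefix from $i^2$ by $O(i)$ changes its complexity by $O(i)$, so $\bar k\sim K^B[X]$. Hence $(X,\bar k)\in F$. Choose $z$ as in part 2 of Observation \ref{marks}. Starting from the empty node $w_0$, let $w_i$ extend $w_{i-1}$ by the letter $(x_i,k_i,z_i,e_i)$, where
\begin{equation}\label{exponent}
e_i=\max\big\{0,\ K^B(x_i\,|\,w_{i-1})-\lceil L\log(i+1)\rceil\big\}.
\end{equation}
Here $L\geq5$ is a constant so large that $e_i\leq d(2i-1)$ for all $i$. Such a constant exists because $K^B(x_i\,|\,w_{i-1})\leq d(2i-1)+O(1)$. Infinitely many of the nodes $w_i$ are marked.

Describing the letters one after another gives $K^B(w_i)\leq e(w_i)+O(i\log i)$. Since $x(w_i)_J$ is computable from $w_i$, symmetry of information gives
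\[
K^B(w_i\,|\,x(w_i)_J)\leq K^B(w_i)-K^B(x(w_i)_J)+O(\log i)\leq e(w_i)-k_i(J)+O(i\log i).
\]
Also $K^B(x(w_i)_J)\leq k_i(J)+O(\log i)$. Therefore $w_i\in M_i$ for all large $i$. Put
\[
\xi_i=(w_i,M_1,\ldots,M_{h(i)}).
\]

\medskip
\emph{Step 3: A descending sequence of ordinals.} We may not be able to find $\rank(\xi_i)$ from $w_i$, since the sets $M_j$ are only enumerable. We use upper bounds that we can find. Fix a large $i_0$, and define ordinals $\alpha_i$ for $i\geq i_0$ as follows.
\begin{itemize}
\item $\alpha_{i_0}$ is the largest rank of a position of depth $i_0$.
\item If $w_{i+1}$ is unmarked, then $\alpha_{i+1}=\alpha_i$.
\item If $w_{i+1}$ is marked, then $\alpha_{i+1}$ is the largest ordinal below $\alpha_i$ that is the rank of a position of depth $i+1$.
\end{itemize}
These maxima are over finite sets. We prove by induction that $\alpha_i$ is defined and
\begin{equation}\label{invariant}
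\rank(\xi_i)\leq\alpha_i.
\end{equation}
This is clear for $i=i_0$. Assume that it holds up to $i$. For each child $v$ of $w_i$, let $\xi(v)=(v,M_1,\ldots,M_{h(i+1)})$. Let $D_i$ be the set of children $v\in M_{i+1}$ of $w_i$ such that
\[
\rank(\xi(v))>\alpha_i,\quad\text{or}\quad v\text{ is marked and }\rank(\xi(v))\geq\alpha_i.
\]

The set $D_i$ contains no bundle. Otherwise Builder could name this bundle at $\xi_i$ and announce the sets $M_j$. Every outcome would be in $W_{\alpha_i+1}$ or a marked member of $W_{\alpha_i}$. This would put $\xi_i$ in $W_{\alpha_i+1}$, contrary to (\ref{invariant}).

Moreover, a single program with oracle $B$ enumerates $D_i$ from $w_i$ and $i_0$. It first finds a position of rank $\alpha_i$ by running the above recursion along $w_i$, using $A$. It then enumerates $M_1,\ldots,M_{h(i+1)}$. At each stage it outputs the children that satisfy the definition of $D_i$ with the current approximations in place of the sets $M_j$. These approximations are thin, so they do form positions. By (\ref{mono}), every child that is output belongs to $D_i$. The approximations are eventually exact, so every member of $D_i$ is output.

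Suppose that $w_{i+1}\in D_i$, and write $e=e_{i+1}$. Fewer than $2^e$ members of $D_i$ have exponent $e$, so $e\geq1$. Given $w_i$, we can specify $w_{i+1}$ by $i_0$, $e$, and an $e$-bit index in the enumeration of these members. Thus
\[
K^B(x_{i+1}\,|\,w_i)\leq e+4\log(i+2)+O(1),
\]
where the constant depends on neither $i$ nor $i_0$. On the other hand, since $e\geq1$, (\ref{exponent}) gives
\[
K^B(x_{i+1}\,|\,w_i)\geq e+5\log(i+2).
\]
These bounds are incompatible for all $i\geq i_0$ once $i_0$ is large enough.

Hence $w_{i+1}\notin D_i$. Since $w_{i+1}\in M_{i+1}$ and $\xi(w_{i+1})=\xi_{i+1}$, we have $\rank(\xi_{i+1})\leq\alpha_i$, with strict inequality if $w_{i+1}$ is marked. In both cases $\alpha_{i+1}$ is defined and (\ref{invariant}) holds for $i+1$.

The ordinals $\alpha_i$ never increase, and they decrease at each of the infinitely many marked nodes beyond depth $i_0$. This is a contradiction.
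\end{proof}

We now have our main theorem. Note that the set of $X$ with $(X,\ell_\nu[X])\in F$ is analytic, and hence $\nu$-measurable.

\begin{theorem}[Transfer Theorem]\label{transfer}
For every analytic, asymptotic set $F\subseteq\C^d\times\mathcal P$, there is an oracle $A$ such that the following are equivalent for each $B\geq_{\mathrm T}A$.
\begin{enumerate}
\item There is an $X\in\C^d$ such that $(X,K^B[X])\in F$.
\item There is a probability measure $\nu$ such that $(X,\ell_\nu[X])\in F$ with positive $\nu$-probability.
\item There is a probability measure $\nu$ such that $(X,\ell_\nu[X])\in F$ for $\nu$-almost every $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that Builder has a winning strategy from some position. Then conditions 2 and 3 hold by Lemma \ref{win}. Let $A$ compute the measure obtained there. By Lemma \ref{easy}, condition 1 holds for every $B\geq_{\mathrm T}A$.

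Otherwise, let $A$ be as in Lemma \ref{lose}, so that condition 1 fails for every $B\geq_{\mathrm T}A$. If some $\nu$ satisfied condition 2, then Lemma \ref{easy} would give condition 1 for any $B$ that computes both $A$ and $\nu$. Hence conditions 2 and 3 fail as well.
\end{proof}

Taking complements shows that points and measures obey the same laws.

\begin{corollary}
Let $H\subseteq\C^d\times\mathcal P$ be coanalytic and asymptotic. The following are equivalent.
\begin{enumerate}
\item For every probability measure $\nu$, $(X,\ell_\nu[X])\in H$ for $\nu$-almost every $X$.
\item There is an oracle $A$ such that $(X,K^B[X])\in H$ for all $B\geq_{\mathrm T}A$ and all $X$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{theta}
Let $E\subseteq\C^d$ be nonempty and analytic. Let $\theta:\C^d\times\mathcal P\to[-\infty,\infty]$ be a Borel function such that $\theta(X,p)=\theta(X,q)$ whenever $p\sim q$. Then there is an oracle $A$ such that, for all $B\geq_{\mathrm T}A$,
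\[
\sup_{X\in E}\theta(X,K^B[X])
=\sup_{\nu(E)=1}\ \essinf_{X}\ \theta(X,\ell_\nu[X])
=\sup_{\nu(E)=1}\ \esssup_{X}\ \theta(X,\ell_\nu[X]),
\]
where the essential bounds are taken with respect to $\nu$.
\end{corollary}

\begin{proof}
For each rational $r$, apply Theorem \ref{transfer} to $F_r=\{(X,p)\mid X\in E\text{ and }\theta(X,p)>r\}$. Let $A$ compute all the resulting oracles. If the first supremum exceeds $r$, then condition 3 holds for $F_r$, so the second supremum is at least $r$. The second is at most the third. If the third exceeds $r$, then condition 2 holds for $F_r$, so the first exceeds $r$.
\end{proof}

The following definition makes no reference to computation.

\begin{definition}
The \emph{lower} and \emph{upper mutual dimensions} of a nonempty set $E\subseteq\C^2$ are
\[
\mdim(E)=\sup_\nu\ \essinf_{(S,T)}\ \underline{\iota}_\nu(S:T),\qquad
\Mdim(E)=\sup_\nu\ \essinf_{(S,T)}\ \overline{\iota}_\nu(S:T),
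\]
where $\nu$ ranges over the probability measures that give measure 1 to a Borel subset of $E$.
\end{definition}

\begin{theorem}[Point-to-Set Principle for Mutual Dimension]\label{principle}
For every nonempty analytic set $E\subseteq\C^2$, there is an oracle $A$ such that, for all $B\geq_{\mathrm T}A$,
\[
\mdim(E)=\sup_{(S,T)\in E}\mdim^B(S:T),\qquad
\Mdim(E)=\sup_{(S,T)\in E}\Mdim^B(S:T).
\]
\end{theorem}

\begin{proof}
Apply Corollary \ref{theta} to the lower and upper limits of
\[
\frac{p(\{1\},n)+p(\{2\},n)-p(\{1,2\},n)}{n},
\]
join the two oracles, and use (\ref{sym}).
\end{proof}

Other choices of $\theta$ give principles of the same kind for infima, for conditional dimensions \cite{LL}, and for the Billingsley mutual dimensions of \cite{CL18} with respect to a positive probability measure on $\{0,1\}^2$. We end this section with two examples that explain the form of Theorem \ref{principle}.

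\begin{example}\label{naive}
The phrase ``for all $B\geq_{\mathrm T}A$'' cannot be replaced by a minimum over oracles as in (\ref{pts}). Let $Z$ be random, let $P$ be the set of sequences that are random relative to $Z$, and consider the Borel sets
\[
E=\{(S,S)\mid S\in P\},\qquad E'=\{(S,S+Z)\mid S\in P\}.
\]
They differ by an isometry of the second coordinate, and $\mdim(E)=\mdim(E')=1$. The supremum of $\mdim^B$ over $E$ is 1 for every $B$. But van Lambalgen's theorem \cite{DH} implies that every pair in $E'$ is random with respect to $\mu\times\mu$. So both unrelativized mutual dimensions vanish on $E'$.
\end{example}

\begin{example}
Some hypothesis on $E$ is needed. Let $P$ have Hausdorff dimension 1 and no uncountable closed subset, and let $E=\{(S,S)\mid S\in P\}$. Every probability measure on a Borel subset of $E$ is purely atomic, so $\Mdim(E)=0$. By (\ref{pts}), however, the supremum of $\mdim^B$ over $E$ is 1 for every $B$. A Bernstein set is such a $P$. Slaman \cite{Sla} showed that $P$ can be coanalytic if $V=L$. Thus, if ZFC is consistent, it does not prove Theorem \ref{principle} for coanalytic sets.
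\end{example}

\section{Mutual Dimensions of Sets}

We now use Theorem \ref{principle} to relate $\Mdim(E)$ and $\mdim(E)$ to the geometry of $E$. The statements in this section are classical, although their proofs use Kolmogorov complexity.

\begin{definition}
For nonempty $E\subseteq\C^2$, regard $E\res n=\{(S\res n,T\res n)\mid(S,T)\in E\}$ as a bipartite graph on two copies of $\{0,1\}^n$. Let $\mat_n(E)$ be the largest size of a matching in this graph. The \emph{matching exponent} of $E$ is
\[
\mat(E)=\limsup_{n\to\infty}\frac{\log\mat_n(E)}{n}.
\]
\end{definition}

Packing dimension is obtained from upper box dimension by allowing countable decompositions. Upper mutual dimension is obtained from the matching exponent in the same way.

\begin{theorem}[Matching Formula]
For every nonempty analytic set $E\subseteq\C^2$,
\[
\Mdim(E)=\inf\Big\{\sup_{i\in\N}\mat(E_i)\ \Big|\ E\subseteq\bigcup_{i\in\N}E_i,\ \text{each }E_i\neq\emptyset\Big\}.
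\]
\end{theorem}

\begin{proof}
Let $A$ be as in Theorem \ref{principle}. Given a cover $(E_i)$, let $B\geq_{\mathrm T}A$ compute the graphs $E_i\res n$ uniformly. The endpoints of a maximum matching meet every edge. So every edge $(u,v)$ of $E_i\res n$ satisfies
\[
I^B(u:v)\leq\min\{K^B(u),K^B(v)\}+O(\log n)\leq\log\mat_n(E_i)+O(\log n),
\]
with a constant that depends on $i$. Hence $\Mdim(E)\leq\sup_i\mat(E_i)$.

For the converse, suppose that the infimum exceeds $s\geq0$. Call a set \emph{small} if it is covered by countably many sets of matching exponent at most $s$. Then $E$ is not small. Write $E=f(\N^\infty)$ with $f$ continuous. Remove from $\N^\infty$ every cylinder whose image is small, and call the remaining set $H$. The removed part has a small image, so $H\neq\emptyset$. For the same reason, if a cylinder $V$ meets $H$, then $f(V\cap H)$ is not small, whence $\mat(f(V\cap H))>s$.

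Let $B\geq_{\mathrm T}A$ compute the graphs $f(V\cap H)\res n$ uniformly in $V$ and $n$. We choose cylinders $V_1\supsetneq V_2\supsetneq\cdots$ that meet $H$, starting with $V_1=\N^\infty$. Given $V_j$, there are infinitely many $n$ for which the lexicographically first maximum matching of $f(V_j\cap H)\res n$ has at least $2^{sn}$ edges. By the Kraft inequality, one of these edges $(u,v)$ has $K^B(v)\geq sn$. Since $u$ determines $v$ through the matching, $K^B(v\,|\,u)$ is bounded by a constant that depends only on $V_j$. We may therefore choose $n\geq j$ and such an edge with
\[
I^B(u:v)\geq(s-1/j)\,n.
\]
By continuity, there is a cylinder $V_{j+1}\subsetneq V_j$ that meets $H$ and whose image consists of extensions of $(u,v)$.

The cylinders $V_j$ have a common point. Its image $(S,T)\in E$ satisfies $\Mdim^B(S:T)\geq s$. By Theorem \ref{principle}, $\Mdim(E)\geq s$.
\end{proof}

For the lower mutual dimension, the natural counterpart of a vertex cover is a pair of sets $P,Q\subseteq\C$ with $E\subseteq(P\times\C)\cup(\C\times Q)$. We always have $\mdim^B(S:T)\leq\min\{\mathit{dim}^B(S),\mathit{dim}^B(T)\}$. So for nonempty analytic $E$ and any such cover, Theorem \ref{principle} and (\ref{pts}) give
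\begin{equation}\label{cover}
\mdim(E)\leq\max\{\dimH(P),\dimH(Q)\},
\end{equation}
where $\dimH(\emptyset)=0$. For product sets this bound is attained.

\begin{theorem}
If $P,Q\subseteq\C$ are nonempty and analytic, then
\[
\mdim(P\times Q)=\min\{\dimH(P),\dimH(Q)\}.
\]
\end{theorem}

\begin{proof}
The upper bound is (\ref{cover}), applied to the covers $P\times\C$ and $\C\times Q$. Let $s$ be less than both dimensions. By (\ref{pts}) and Corollary \ref{theta} with $d=1$, there are probability measures $\nu_1$ on $P$ and $\nu_2$ on $Q$ such that, for $\nu_i$-almost every $S$, we have $\nu_i(S\res n)\leq2^{-sn}$ for all large $n$.

For each $i$ and $n$, partition $[0,1)$ into half-open intervals $L^i_u$ of lengths $\nu_i(u)$, indexed by $u\in\{0,1\}^n$ in lexicographic order. Let $\nu(u,v)$ be the length of $L^1_u\cap L^2_v$. This defines a coupling of $\nu_1$ and $\nu_2$, so $\nu(P\times Q)=1$.

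Charge each nonempty intersection $L^1_u\cap L^2_v$ to whichever of the two intervals ends first, breaking ties arbitrarily. No interval is charged twice. Hence the words of length $n$ with
\[
\nu(u,v)<n^{-2}\min\{\nu_1(u),\nu_2(v)\}
\]
have total measure at most $2n^{-2}$. By the Borel--Cantelli lemma, all sufficiently long prefixes $(u,v)$ of $\nu$-almost every pair satisfy
\[
\iota_\nu(u:v)\geq-\log\max\{\nu_1(u),\nu_2(v)\}-2\log n\geq sn-2\log n.
\]
Thus $\mdim(P\times Q)\geq s$.
\end{proof}

In general, covers do not determine the lower mutual dimension. Sharing information at one scale can use up information that is needed at a later scale.

\begin{example}
Divide $\N$ into consecutive blocks of lengths $2m_j$, where $m_j=3\cdot j!$. Let $g:\C\to\C$ exchange the two halves of every block, and let $E$ be the graph of $g$, a compact set. If $E\subseteq(P\times\C)\cup(\C\times Q)$, then $\C=P\cup g^{-1}(Q)$. Since $g$ preserves $\mu$, one of $P$ and $Q$ has positive outer measure. So the right side of (\ref{cover}) is always 1. Nevertheless,
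\[
\mdim(E)=\tfrac23.
\]

For the upper bound, let $(S,T)\in E$, let $B$ be any oracle, and let $a$ and $b$ be the halves of the $j$th block of $S$. The earlier blocks have total length $o(m_j)$. At the middle of the $j$th block, the mutual information of the prefixes relative to $B$ is at most $2m_j-K^B(a,b)+o(m_j)$. At the end of the block it is $K^B(a,b)+o(m_j)$. These two values sum to at most $2m_j+o(m_j)$, while the two lengths sum to $3m_j+o(m_j)$. Hence $\mdim^B(S:T)\leq2/3$, and Theorem \ref{principle} gives $\mdim(E)\leq2/3$.

For the lower bound, generate the halves $a$ and $b$ of each block of $S$ by tossing fair coins. Use two tosses for $a[i]$ and $b[i]$ when $3$ divides $i$, and one toss for both bits otherwise. Let $\nu$ be the distribution of $(S,g(S))$. Then $\iota_\nu(S\res n:g(S)\res n)$ is the number of tosses that appear in both prefixes, which is $2n/3+O(1)$.
\end{example}

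\end{document}
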